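\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}

\title{An Optimal Multilevel Variance-Reduced Algorithm for Stochastic Composite Nonconvex Optimization with Kernel-Structured Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

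\begin{document}
\maketitle

\begin{abstract}
This note shows that the $\eps^{-3}$ cost of variance-reduced methods for stochastic composite nonconvex optimization drops to $\widetilde{\Oc}(\eps^{-2})$, the \textbf{rate of the noise-free problem}, when the gradient noise has a finite second moment in a known reproducing kernel Hilbert space.
The bound counts all vector operations, and not only stochastic gradients.
For constrained PCA, phase retrieval, and linear models with analytic losses on the unit ball of $\R^p$, it reduces the running time from $\Oc(p\eps^{-3})$ to $\widetilde{\Oc}(p\eps^{-2})$.
More generally, when the noise is measured in a Schatten $r$-norm with $2<r<\infty$, we prove that the oracle complexity is $\Theta(\eps^{-(3-2/r)})$, with a lower bound that covers all randomized algorithms.
Our main tool is a \textit{multilevel estimator} that learns the error of a small mini-batch by online regression.
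\end{abstract}

\section{Problem Statement and Assumptions}\label{sec:intro}
The subject of this note is the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}\Big\{F(x):=f(x)+\psi(x)\Big\},\qquad f(x):=\E_{\xi}[f_{\xi}(x)],
\end{equation}
where $f$ and $f_\xi$ are differentiable and possibly nonconvex.
Write $X:=\mathrm{dom}(\psi)$ and $\partial F:=\nabla f+\partial\psi$.
An algorithm may draw independent samples, store them, and request $\nabla f_\xi(x)$ for any stored $\xi$ and any $x\in X$.
Each request counts as one evaluation, and the samples are seen only through the answers.

We look for a point $\overline{x}$ with $\E[\dist(0,\partial F(\overline{x}))^2]\le\eps^2$.
This also bounds the gradient mapping $G_\eta(x):=\frac1\eta(x-\prox_{\eta\psi}(x-\eta\nabla f(x)))$, because $\norm{G_\eta(x)}\le\dist(0,\partial F(x))$ for every $\eta>0$.

Under bounded variance and average smoothness, Liu, Nguyen, and Tran-Dinh \cite{Liu2020} make the gradient mapping $\eps$-small with $\Oc((\Delta_0/\eps^2)^{3/2})$ evaluations, where $\Delta_0:=L\Delta+\sigma^2$ in the notation below.
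Their method builds on the recursive estimators of \cite{Cutkosky2019,Fang2018,Nguyen2017,TranDinh2019}.
The exponent $3$ is optimal under those assumptions \cite{Arjevani2023}.
It remains so with higher-order derivatives \cite{Arjevani2020} and with unlimited reuse of samples \cite{Chen2026}.
Exact gradients, by contrast, give the exponent $2$.
We study a property of the noise that accounts for the whole range between these two values.

For a linear operator $W$, let $\norm{W}_r$ be the $\ell_r$-norm of its singular values. Thus $\norm{W}_2$ is the Frobenius norm.

\begin{assumption}\label{as:A1}
There are $L,\Delta,\sigma>0$ and $r\in[2,\infty)$ for which the following hold.
\begin{itemize}
\item[(a)] (\textbf{Regularizer}) $\psi$ is proper, closed, and convex.
\item[(b)] (\textbf{Initial gap}) The starting point $x_0\in X$ satisfies $F(x_0)-\inf F\le\Delta$.
\item[(c)] (\textbf{Smoothness}) $\nabla f$ is $L$-Lipschitz on $X$.
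\item[(d)] (\textbf{Features}) There is an $L$-Lipschitz map $\phi$ from $X$ into a separable Hilbert space $\Hc$ with $\norm{\phi(x)}\le\sigma$. The algorithm can evaluate the kernel $\iprod{\phi(x),\phi(y)}$.
\item[(e)] (\textbf{Schatten-bounded noise}) There are unknown linear operators $W_\xi:\Hc\to\R^p$ with
\begin{equation}\label{eq:factor}
\nabla f_\xi(x)-\nabla f(x)=W_\xi\phi(x)\quad\forall x\in X,\qquad \E[W_\xi]=0,\qquad \E\norm{W_\xi}_r^2\le1 .
\end{equation}
\end{itemize}
\end{assumption}

Assumption~\ref{as:A1} implies the assumptions of \cite{Liu2020}, with $\sqrt2L$ in place of $L$.
Conversely, those assumptions give a factorization in which $\phi(x)$ is the noise at $x$, viewed as an element of $L^2$, and $W_\xi$ is evaluation at $\xi$.
That factorization satisfies only $\E\norm{W_\xi h}^2=\norm{h}^2$ for each fixed $h$.
Our additional requirements are therefore the Schatten bound and knowledge of a kernel.
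Both concern the noise alone, so $f$ may be any smooth function.
One kernel serves a large class of problems, as the following examples show. In the first three, $X$ lies in the unit ball.

\begin{itemize}
\item[(i)] \textit{Quadratic losses.}
If $\nabla f_\xi(x)=A_\xi x+b_\xi$ and $\E\norm{[A_\xi~b_\xi]}_r^2\le M^2$, take $\phi(x):=2M(x,1)$.

\item[(ii)] \textit{Polynomial and analytic losses.}
Suppose $\nabla f_\xi(x)=\sum_{k\ge0}A_{\xi,k}x^{\otimes k}$ with $\sum_k\varrho^{2k}\E\norm{A_{\xi,k}}_2^2\le M^2$ for some $\varrho>1$.
Take $\phi(x):=M(\varrho^{-k}x^{\otimes k})_{k\ge0}$ and $W_\xi:=M^{-1}[\varrho^k(A_{\xi,k}-\E A_{\xi,k})]_{k\ge0}$.
Then $r=2$, and the kernel is $M^2/(1-\iprod{x,y}/\varrho^2)$.
Since $\norm{x^{\otimes k}-y^{\otimes k}}\le k\norm{x-y}$, both $\sigma$ and $L$ depend only on $M$ and $\varrho$.

\item[(iii)] \textit{Linear models.}
Let $f_\xi(x)=\ell_\xi(\iprod{a_\xi,x})$ with $\norm{a_\xi}\le1$, where $\ell_\xi'$ is analytic and bounded by $M$ on the complex disc of radius $\varrho>1$.
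Parseval's identity shows that (ii) applies.
This includes nonnegative and sparse PCA, phase retrieval with bounded responses, and classification with the sigmoid loss.

\item[(iv)] \textit{Smooth losses in a fixed dimension.}
Suppose $\nabla f_\xi$ agrees on $X$ with a field whose Sobolev $H^s(\R^p)$-norm has a finite second moment, where $s>p/2+1$.
The reproducing kernel of $H^s$ then gives $r=2$, with constants that depend on $p$.
\end{itemize}

For linear models, about $n=\eps^{-2}$ \textit{samples} were already known to suffice \cite{Arora2023,Foster2018}.
However, solving the resulting finite sum by \cite{Fang2018} still takes $\sqrt n\,\eps^{-2}=\eps^{-3}$ evaluations.

\section{Multilevel Variance-Reduced Proximal Gradient Algorithm}\label{sec:alg}
We describe the estimator and the method, state their complexity, and then give the proofs.
Throughout, $\theta:=1-2/r\in[0,1)$, with $\theta^{-2}:=+\infty$ when $r=2$.

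\subsection{Main result: Algorithm and its complexity}
A \textit{query} $q$ is either a point $x\in X$ or a pair $(x,y)\in X^2$.
For a point, put $g_\xi(q):=\nabla f_\xi(x)$ and $\varphi(q):=\phi(x)$.
For a pair, put $g_\xi(q):=\nabla f_\xi(x)-\nabla f_\xi(y)$ and $\varphi(q):=\phi(x)-\phi(y)$.
Define $g(q)$ in the same way from $\nabla f$. In both cases,
\begin{equation}\label{eq:query}
g_\xi(q)=g(q)+W_\xi\varphi(q),
\end{equation}
and $\iprod{\varphi(q),\varphi(q')}$ is computed from at most four kernel values.

Algorithm~\ref{alg:est} answers $N$ successive queries with $\norm{\varphi(q)}\le\rho$ to accuracy $\delta$.
Let $n=2^J$ be the smallest power of two with $n\ge\max\{2,16r\rho^2/\delta^2\}$, and set
\begin{equation}\label{eq:params}
\Lambda:=\min\{J,3\theta^{-2}\},\qquad b_*:=\Lambda^2nN^{-2/r},\qquad K_j:=\big\lceil N(b_*/2^j)^{1+\theta}\big\rceil .
\end{equation}
The batch size $b=2^{j_0}$ is the smallest power of two such that
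\[
\textbf{Option I:}\quad b\ge\max\{1,b_*\},\qquad\qquad \textbf{Option II:}\quad b\ge\max\{1,b_*,\sqrt{Nb_*}\}.
\]
Option I is tuned for gradient evaluations, and Option II for total work. Note that $K_j\le N$ for $j>j_0$.

\begin{algorithm}[ht!]
\caption{(\textbf{Multilevel Estimator} $\Mc(N,\rho,\delta)$)}\label{alg:est}
\begin{algorithmic}[1]
\State Draw and store $\max\{n,b\}$ samples. Write $\bar g_j:=2^{-j}\sum_{i\le2^j}g_{\xi_i}$ and $h_j:=\bar g_j-\bar g_{j-1}$.
\State For each level $j_0<j\le J$, set $\hat h_j:=0$ and split $\{1,\dots,N\}$ into $K_j$ consecutive nonempty blocks of length at most $2N/K_j$.
\For{$i:=1,\dots,N$}
\State Receive $q_i$ and return $\Mc(q_i):=\bar g_{j_0}(q_i)+\sum_{j_0<j\le J}\hat h_j(q_i)$.
\State For each level $j$ whose block ends at $i$, pick a query $\tilde q$ uniformly from that block, evaluate $h_j(\tilde q)$, and update
\begin{equation}\label{eq:lms}
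\hat h_j(\cdot)\leftarrow\hat h_j(\cdot)+\rho^{-2}\iprod{\varphi(\tilde q),\varphi(\cdot)}\,\big[h_j(\tilde q)-\hat h_j(\tilde q)\big].
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

The unknown mean cancels in each difference $h_j$, which is therefore linear in $\varphi$ and can be learned.
High levels are expensive to evaluate, but they are also small, so they need few updates.

Algorithm~\ref{alg:main} runs one such estimator on each dyadic time scale.
Given $0<\eps\le\sigma$, let $S:=\lceil\log_2(4\sigma/\eps)\rceil$, and let $T$ be the smallest multiple of $2^{S+1}$ with $T\ge128L\Delta/\eps^2$.
For $0\le k\le S$, set
\begin{equation}\label{eq:scales}
N_k:=\frac{T}{2^{\min\{k+1,S\}}},\qquad \rho_k:=\frac{2^k\eps}{4},\qquad \delta_k:=\frac{\eps}{40(S-k+1)^2}.
\end{equation}

\begin{algorithm}[ht!]
\caption{(\textbf{Multilevel Variance-Reduced Proximal Gradient Algorithm})}\label{alg:main}
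\begin{algorithmic}[1]
\State Start estimators $\Mc_k:=\Mc(N_k,\rho_k,\delta_k)$, $0\le k\le S$, with independent randomness.
\For{$t:=0,\dots,T-1$}
\State Let $k$ be the largest integer in $\{0,\dots,S\}$ such that $2^k$ divides $t$.
\State If $k=S$, set $v_t:=\Mc_S(x_t)$. Otherwise, set $v_t:=v_{t-2^k}+\Mc_k(x_t,x_{t-2^k})$.
\State Compute $\hat x_t:=\prox_{\psi/L}(x_t-v_t/L)$ and $\hat G_t:=L(x_t-\hat x_t)$.
\State Set $x_{t+1}:=x_t+\gamma_t(\hat x_t-x_t)$, where $\gamma_t:=\eps/\max\{\eps,4\norm{\hat G_t}\}$.
\EndFor
\State Return $\overline{x}:=\hat x_{\bar t}$, with $\bar t$ uniform among the $T/2$ indices having the smallest $\norm{\hat G_t}$.
\end{algorithmic}
\end{algorithm}

Several ingredients come from earlier work.
Pairing accurate approximations with few samples, and crude approximations with many, is Heinrich's multilevel Monte Carlo method \cite{Heinrich2001}.
The update \eqref{eq:lms} is the Widrow--Hoff rule, analyzed in \cite{CesaBianchi1996}, and training on randomly chosen rounds follows label-efficient prediction \cite{CesaBianchi2005}.
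Nested and dyadic gradient recursions appear in \cite{Zhou2018,Asi2021,Arora2023,Chen2026}.
Model-based control variates for optimization are studied in \cite{Gower2018,Nobile2025}, and \cite{Karmarkar2025} uses a Schatten norm to limit the number of model updates in matrix games.
To our knowledge, the combination above and the following bounds are new.

By an \textit{operation} we mean one stochastic gradient, one kernel value, one proximal step, or $\Oc(p)$ arithmetic steps.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:A1} hold and $0<\eps\le\sigma$.
With either option, the output of Algorithm~\ref{alg:main} satisfies $\E[\dist(0,\partial F(\overline{x}))^2]\le\eps^2$.
Put $\ell:=\log_2(r\sigma/\eps)$. The following bounds hold on every run, with absolute constants.
\begin{itemize}
\item[$\mathrm{(a)}$] With Option I, the number of stochastic gradient evaluations is
\begin{equation}\label{eq:oracle}
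\Oc\bigg(\frac{L\Delta}{\eps^2}+r\min\{\ell,\theta^{-2}\}^3\,\frac{\sigma^2}{\eps^2}\Big(1+\frac{L\Delta}{\sigma\eps}\Big)^{1-2/r}\bigg).
\end{equation}
\item[$\mathrm{(b)}$] With Option II, the total number of operations is $\Oc\big(r\ell^4(\Delta_0/\eps^2)^{3/2-1/r}\big)$, where $\Delta_0=L\Delta+\sigma^2$.
\end{itemize}
\end{theorem}

For $r=2$, the total cost is $\widetilde{\Oc}((L\Delta+\sigma^2)/\eps^2)$.
Up to logarithms, this is the cost of the deterministic problem plus that of estimating a single gradient.
In example (iii), with a proximal step that takes $\widetilde{\Oc}(p)$ time, the running time is $\widetilde{\Oc}(p\eps^{-2})$, which is nearly the time needed to read $\eps^{-2}$ data vectors.
For each fixed $r>2$, the bound \eqref{eq:oracle} is $\Oc(\eps^{-(3-2/r)})$ with no logarithmic factor.

The stronger assumption alone does not improve the estimator used in \cite{Cutkosky2019,Liu2020}, namely $v_t=\nabla f_{\xi_t}(x_t)+(1-\beta)[v_{t-1}-\nabla f_{\xi_t}(x_{t-1})]$.
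Take $p=1$, $\phi(x)=(\cos x,\sin x)$, $W_\xi\sim\mathcal N(0,I_2/2)$, and $x_t=\alpha t$ with $0<\alpha\le1$.
For any $\beta\in(0,1]$, the mean squared error of this estimator tends to
\[
\frac{1+(1-\beta)^2-2(1-\beta)\cos\alpha}{2[1-(1-\beta)^2]}\ \ge\ \frac{\sin\alpha}{2}.
\]
Accuracy $\eps$ thus forces $\alpha=\Oc(\eps^2)$, and a path of length $1/\eps$ takes $\Omega(\eps^{-3})$ steps.

\subsection{Convergence Analysis}
The first lemma is the main step.
It allows the queries to depend in any way on the stored samples and on earlier answers.

\begin{lemma}\label{lm:est}
Suppose that \eqref{eq:factor} holds, that $\norm{\varphi(q_i)}\le\rho$ for all $i$, and that each pick in Step~5 of Algorithm~\ref{alg:est} uses fresh randomness. Then
\begin{equation}\label{eq:est}
\frac1N\sum_{i=1}^N\E\norm{\Mc(q_i)-g(q_i)}^2\le\delta^2 .
\end{equation}
Option I uses $\Oc(N+\Lambda^3nN^\theta)$ gradient evaluations.
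Option II uses $\Oc(\Lambda N\sqrt{nN^\theta}+\Lambda^3nN^\theta)$ operations.
\end{lemma}

\begin{proof}
\textit{Size of the levels.}
Let $\overline W_j:=2^{-j}\sum_{i\le2^j}W_{\xi_i}$. By \eqref{eq:query}, we have $h_j(q)=B_j\varphi(q)$, where
\[
B_j:=\overline W_j-\overline W_{j-1}=2^{-j}\sum_{i\le2^{j-1}}\big(W_{\xi_{i+2^{j-1}}}-W_{\xi_i}\big).
\]
For $r\ge2$, the inequality of Ball, Carlen, and Lieb \cite{Ball1994} gives
\[
\tfrac12\big(\norm{A+B}_r^2+\norm{A-B}_r^2\big)\le\norm{A}_r^2+(r-1)\norm{B}_r^2 .
\]
By induction, $\E\norm{\sum_iZ_i}_r^2\le(r-1)\sum_i\E\norm{Z_i}_r^2$ for independent, symmetrically distributed $Z_i$.
The difference of two independent copies of $W_\xi$ is symmetrically distributed and has second moment at most $4$.
Using also Jensen's inequality to compare $\overline W_j$ with its difference from an independent copy, we obtain
\begin{equation}\label{eq:type}
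\E\norm{B_j}_r^2\le2r\,2^{-j}\qquad\text{and}\qquad\E\norm{\overline W_j}_r^2\le4r\,2^{-j}.
\end{equation}

\textit{Error on the picked queries.}
Fix a level $j$, and write $K:=K_j$ and $B:=B_j$.
Let $\varphi_1,\dots,\varphi_K$ be the features of the picked queries, and let $P$ be the orthogonal projector onto their span.
After $l$ updates we have $\hat h_j=\hat B_l\varphi$, where $\hat B_0=0$ and $\hat B_l=\hat B_{l-1}+\rho^{-2}(B-\hat B_{l-1})\varphi_l\varphi_l^*$.
Put $D_l:=BP-\hat B_l$.
The prediction error on the $l$-th pick is $D_{l-1}\varphi_l$, and $D_l=D_{l-1}-\rho^{-2}D_{l-1}\varphi_l\varphi_l^*$.
Since $\norm{\varphi_l}\le\rho$,
\[
\norm{D_l}_2^2\le\norm{D_{l-1}}_2^2-\rho^{-2}\norm{D_{l-1}\varphi_l}^2 .
\]
Sum over $l$ and apply H\"older's inequality to the at most $K$ nonzero singular values of $BP$. On every realization,
\begin{equation}\label{eq:mistake}
\sum_{l=1}^K\norm{D_{l-1}\varphi_l}^2\le\rho^2\norm{BP}_2^2\le\rho^2K^{\theta}\norm{B}_r^2 .
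\end{equation}

\textit{Error on all queries.}
The model $\hat h_j$ does not change within a block.
Given the samples and the history up to the end of the block, the pick is uniform.
Hence the expected total squared error in a block is at most $2N/K$ times the expected squared error on its pick.
Combining \eqref{eq:mistake}, \eqref{eq:type}, and \eqref{eq:params}, and using $2/r=1-\theta$, we get
\begin{equation}\label{eq:level}
\frac1N\sum_{i=1}^N\E\norm{h_j(q_i)-\hat h_j(q_i)}^2
\le\frac{4r\rho^2}{2^jK^{2/r}}
\le\frac{\delta^2}{4}\cdot\frac{n}{2^jK^{2/r}}
\le\frac{\delta^2}{4\Lambda^2}\Big(\frac{b_*}{2^j}\Big)^{\theta^2},
\end{equation}
where $\hat h_j$ denotes the model in use when $q_i$ is answered.
Since $b_*/2^j\le2^{-(j-j_0)}$,
\begin{equation}\label{eq:geom}
\sum_{j_0<j\le J}(b_*/2^j)^{\theta^2/2}\le\min\Big\{J,\frac{2}{\theta^2\ln2}\Big\}\le\Lambda .
\end{equation}
Telescoping over the levels gives
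\[
\Mc(q_i)-g(q_i)=\overline W_{\max\{J,j_0\}}\varphi(q_i)-\sum_{j_0<j\le J}\big[h_j(q_i)-\hat h_j(q_i)\big].
\]
The first term has norm at most $\rho\norm{\overline W_{\max\{J,j_0\}}}_r$, so its root mean square is at most $\delta/2$ by \eqref{eq:type}.
By \eqref{eq:level}, \eqref{eq:geom}, and Minkowski's inequality, the sum contributes at most $\delta/2$.
This proves \eqref{eq:est}.

\textit{Cost.}
Each value $g_\xi(q)$ takes at most two gradients.
By \eqref{eq:geom} and $\theta\ge\theta^2/2$, the number of these values is at most
\[
Nb+\sum_j2^jK_j\le Nb+2n+Nb_*\sum_j(b_*/2^j)^\theta\le Nb+2n+\Lambda Nb_* .
\]
As $Nb_*=\Lambda^2nN^\theta$, the claim for Option I follows.

The model $\hat h_j$ is a sum of at most $K_j$ kernel terms and is evaluated at most $2N$ times.
With Option II, $\sum_jK_j\le J+Nb_*/b\le J+\sqrt{Nb_*}$, and $J\le2\sqrt n\le2\sqrt{Nb_*}$.
The total number of operations is therefore $\Oc(N\sqrt{Nb_*}+\Lambda Nb_*)$, as claimed.
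\end{proof}

We next combine the time scales. Let $e_t:=v_t-\nabla f(x_t)$ and $E:=(\frac1T\sum_{t<T}\norm{e_t}^2)^{1/2}$.

\begin{lemma}\label{lm:tree}
Under Assumption~\ref{as:A1}, Algorithm~\ref{alg:main} satisfies $\E[E^2]\le(\eps/24)^2$.
\end{lemma}

\begin{proof}
The iterates stay in the convex set $X$, and $\norm{x_{t+1}-x_t}\le\eps/(4L)$.
For $k<S$, every query to $\Mc_k$ therefore has $\norm{\varphi(q)}\le2^k\eps/4=\rho_k$.
For $k=S$, we have $\norm{\varphi(q)}\le\sigma\le\rho_S$.
Since $\Mc_k$ receives exactly $N_k$ queries, Lemma~\ref{lm:est} applies to it.

Unroll the recursion for $v_t$.
The scale strictly increases at each step back, so $e_t$ is a sum of estimation errors with at most one from each $\Mc_k$.
An answer given by $\Mc_k$ at time $t'$ enters $v_t$ only if $t'\le t<t'+2^k$.
Minkowski's inequality and $2^kN_k\le T$ now give
\[
(\E[E^2])^{1/2}\le\sum_{k=0}^S\Big(\frac{2^kN_k}{T}\Big)^{1/2}\delta_k\le\frac{\pi^2}{6}\cdot\frac{\eps}{40}\le\frac{\eps}{24}.\qedhere
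\]
\end{proof}

The last lemma is a descent estimate for the damped proximal step.

\begin{lemma}\label{lm:descent}
Under Assumption~\ref{as:A1}, every run of Algorithm~\ref{alg:main} satisfies $\frac1T\sum_{t<T}\norm{\hat G_t}\le\frac{\eps}{8}+2E$.
\end{lemma}

\begin{proof}
The definition of $\hat x_t$ gives $\hat G_t-v_t\in\partial\psi(\hat x_t)$. By convexity,
\[
\psi(x_{t+1})-\psi(x_t)\le\gamma_t[\psi(\hat x_t)-\psi(x_t)]\le-\tfrac{\gamma_t}{L}\iprod{\hat G_t-v_t,\hat G_t}.
\]
By smoothness, $f(x_{t+1})-f(x_t)\le-\frac{\gamma_t}{L}\iprod{\nabla f(x_t),\hat G_t}+\frac{\gamma_t^2}{2L}\norm{\hat G_t}^2$.
Put $\alpha:=\eps/4$, so that $\gamma_t\norm{\hat G_t}=\min\{\alpha,\norm{\hat G_t}\}$.
Add the two bounds, and use $\gamma_t\le1$ and $z\min\{\alpha,z\}\ge\alpha z-\alpha^2/4$ for $z\ge0$:
\[
L[F(x_{t+1})-F(x_t)]\le\gamma_t\iprod{e_t,\hat G_t}-\tfrac{\gamma_t}{2}\norm{\hat G_t}^2\le\alpha\norm{e_t}-\tfrac{\alpha}{2}\norm{\hat G_t}+\tfrac{\alpha^2}{8}.
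\]
Summing over $t$ yields $\frac1T\sum_t\norm{\hat G_t}\le\frac{2L\Delta}{\alpha T}+\frac\alpha4+2E\le\frac\eps8+2E$.
\end{proof}

\begin{proof}[\textbf{The proof of Theorem~\ref{thm:main}}]
Each of the $T/2$ smallest values of $\norm{\hat G_t}$ is at most twice the average.
Lemma~\ref{lm:descent} therefore gives $\norm{\hat G_{\bar t}}\le\eps/4+4E$.
The uniform choice of $\bar t$ gives $\E\norm{e_{\bar t}}^2\le2\E[E^2]$.
Since $\nabla f(\hat x_t)+\hat G_t-v_t\in\partial F(\hat x_t)$,
\[
\dist(0,\partial F(\overline{x}))\le2\norm{\hat G_{\bar t}}+\norm{e_{\bar t}}\le\tfrac\eps2+8E+\norm{e_{\bar t}}.
\]
By Lemma~\ref{lm:tree}, the root mean square of the right-hand side is at most $\frac\eps2+(8+\sqrt2)\frac{\eps}{24}<\eps$.

It remains to add up the costs.
The parameters of $\Mc_k$ satisfy $n_k=\Oc(r4^k(S-k+1)^4)$ and $\Lambda_k=\Oc(\min\{\ell,\theta^{-2}\})$.
Moreover, $\sum_kN_k=T=\Oc(L\Delta/\eps^2+\sigma/\eps)$. Since $2-\theta\ge1$,
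\[
\sum_{k=0}^Sn_kN_k^\theta=\Oc\Big(r4^S(T/2^S)^\theta\sum_{i\ge0}2^{-i}(i+1)^4\Big)=\Oc\Big(\frac{r\sigma^2}{\eps^2}\Big(1+\frac{L\Delta}{\sigma\eps}\Big)^{\theta}\Big).
\]
Lemma~\ref{lm:est} now gives (a).

With Option II, the estimators need a further $\Oc(\sum_k\Lambda_kN_k(n_kN_k^\theta)^{1/2})=\Oc(\sqrt r\,\ell^4T^{1+\theta/2})$ operations.
The other steps, including the selection of $\bar t$, take $\Oc(T)$ operations.
Finally, $T=\Oc(\Delta_0/\eps^2)$, $\sigma^{2-\theta}(L\Delta)^\theta\le\Delta_0^{1+\theta/2}$, and $1+\theta/2=3/2-1/r$. These facts give (b).
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}
We now show that \eqref{eq:oracle} is tight, and that the factorization \eqref{eq:factor} is necessary for cheap estimation in a Gaussian model.

\subsection{Main results: Optimality of the algorithm and of the estimator}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
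Let $r\in[2,\infty)$, $L,\Delta,\sigma>0$, and $0<\eps\le c\min\{\sigma,L\Delta/\sigma\}$.
Then there are a dimension $p$, an indicator function $\psi$, a point $x_0$, and a feature map $\phi$, all revealed in advance, such that every randomized algorithm making at most
\[
c\,\frac{\sigma^2}{\eps^2}\Big(\frac{L\Delta}{\sigma\eps}\Big)^{1-2/r}
\]
evaluations fails on some instance satisfying Assumption~\ref{as:A1}: its output $\overline{x}\in X$ has $\norm{G_{1/L}(\overline{x})}>2\eps$ with probability at least $1/2$.
\end{theorem}

Two further lower bounds are known when $\eps$ is at most a small multiple of $\sqrt{L\Delta}$.
Noise-free problems need $\Omega(L\Delta/\eps^2)$ evaluations \cite{Carmon2020}.
A quadratic with additive Gaussian noise, for which $\phi$ is constant, needs $\Omega(\sigma^2/\eps^2)$ evaluations \cite{Arjevani2023}.
Together with Theorem~\ref{thm:lower}, they show that Algorithm~\ref{alg:main} is \textit{optimal} in $L$, $\Delta$, $\sigma$, and $\eps$ once $\eps$ is at most a small multiple of $\min\{\sigma,\sqrt{L\Delta}\}$.
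This holds up to a constant for each fixed $r>2$, and up to a factor $\ell^3$ for $r=2$.

Theorem~\ref{thm:lower} takes the worst case over kernels.
For the estimation problem of Lemma~\ref{lm:est} with scalar Gaussian noise, there is a converse for \textit{every} nonsingular covariance.

\begin{proposition}\label{prop:converse}
Let $p=1$, and suppose that at points $x_1,\dots,x_m$ we have $\nabla f_\xi(x_i)=\mu_i+\iprod{c_i,\xi}$.
Here $\xi\sim\mathcal N(0,I_m)$, the vectors $c_i$ are known and linearly independent, and $\mu\in\R^m$ is unknown.
Let $\sigma_*$ be the infimum of $\max_i\norm{\phi(x_i)}$ over all factorizations \eqref{eq:factor} on these points with $r=2$.
Suppose that, for each probability vector $\pi$, some algorithm with at most $Q\ge1$ evaluations achieves $\sum_i\pi_i\E(\hat\mu_i-\mu_i)^2\le\delta^2$ for all $\mu$.
Then $Q\ge\sigma_*^2/(2\delta^2)$.
\end{proposition}

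Lemma~\ref{lm:est} solves this task with $\widetilde{\Oc}(m+\sigma_*^2/\delta^2)$ evaluations: query $x_i$ exactly $\lceil m\pi_i\rceil$ times at accuracy $\delta/\sqrt2$, and average the answers.
In this model, the best factorization thus determines the cost of variance reduction, up to logarithms and a constant number of evaluations per point.

\subsection{Lower Bound Analysis}
Our instance is a chain of hidden directions with flat gates, following \cite{Carmon2020,Arjevani2023}.
Each direction is masked by dense noise, as in \cite{Chen2026}.
The new difficulty is that the noise must factor through one public feature map whose norm does not grow with the length of the chain.
To achieve this, we add a scalar clock $\tau$ and a vector $y$ of weights that follows the clock.

Fix integers $m\ge1$ and $d\ge2m$.
Let $\Cc$ be a maximal set of unit vectors in $\R^d$ with pairwise inner products at most $1/4$.
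The caps $\{v:\iprod{u,v}>1/4\}$, $u\in\Cc$, cover the sphere, and each has measure at most $e^{-d/32}$. Hence $|\Cc|\ge e^{d/32}$.
Distinct $u,u'\in\Cc$ satisfy $\norm{u+u'}<1.6$, so
\begin{equation}\label{eq:unique}
\text{if $\norm{x}\le1$, then $\iprod{u,x}\ge0.8$ for at most one $u\in\Cc$.}
\end{equation}
We use three fixed scalar functions.
\begin{itemize}
\item $\Psi$ is smooth and nondecreasing, with $\Psi=0$ on $(-\infty,0.8]$ and $\Psi=1$ on $[0.9,\infty)$.
\item $\omega:\R\to[0,1]$ is smooth, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.
\item $H(v):=\int_{-\infty}^v\cos^2(\pi z/2)\mathbf 1_{\{|z|\le1\}}\,dz$. It satisfies $\sum_{t=0}^mH'(\tau-t)=1$ for $\tau\in[0,m]$.
\end{itemize}
Fix an absolute constant $\kappa\in(0,0.01]$ with $2\kappa\norm{\omega'}_\infty\le1/4$.

Let $Z$ be the set of $w=(\tau,y,x_1,\dots,x_m)$ such that $\tau\in[0,m]$, $y=(y_0,\dots,y_{m-1})$ is in the unit ball of $\R^m$, and each block $x_t$ is in the unit ball of $\R^d$.
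For hidden vectors $u_1,\dots,u_m\in\Cc$, write $s_t:=\iprod{u_t,x_t}$ and $\Psi_t:=\Psi(s_t)$, with $\Psi_0:=1$ and $\Psi_{m+1}:=0$. Define
\begin{align*}
U(w):={}&\tau-2\sum_{t=0}^mH(\tau-t)\Psi_t-\sum_{t=1}^m(\Psi_t+\Psi_{t+1})(1+s_t)\\
&-\kappa\sum_{t=0}^{m-1}\omega(\tau-t)y_t-\kappa^2\sum_{t=0}^{m-1}y_t^2\Psi_t(1+s_{t+1}),\\
U_\xi(w):={}&U(w)-\sum_{t=0}^{m-1}y_t^2\Psi_t\iprod{z_{t+1},x_{t+1}}.
\end{align*}
Here $\xi=(z_1,\dots,z_m)$ has independent $\mathcal N(0,\nu^2I_d/d)$ components, and $\nu>0$ is chosen later.

\begin{lemma}\label{lm:regular}
We have $U(0)-\min_ZU\le9m$.
Moreover, $\nabla U_\xi-\nabla U=W^0_\xi\phi^0$ on $Z$, where $\phi^0$ does not depend on $u_1,\dots,u_m$, $\E[W_\xi^0]=0$, and $\E\norm{W_\xi^0}_r^2\le18m^{2/r}\nu^2$.
An absolute constant $C_0\ge1$ bounds $\norm{\phi^0}$ and the Lipschitz constants of $\phi^0$ and $\nabla U$ on $Z$.
\end{lemma}

\begin{proof}
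The gap bound follows from $U(0)\le0$ and $U\ge-2(m+1)-4m-2\kappa-2\kappa^2$.
View $U$ as a function of $(\tau,y,s)$.
At each point, at most four of the terms $H(\tau-t)$ and four of the terms $\omega(\tau-t)$ have nonzero derivatives.
Each row of the Hessian therefore has a bounded number of nonzero entries, all bounded.
Since $w\mapsto(\tau,y,s)$ is linear with norm one, this bounds the Lipschitz constant of $\nabla U$.

For each $1\le t<m$ and each $u\in\Cc$, give $\phi^0(w)$ the entry
\[
\big(y_t^2\Psi(\iprod{u,x_t}),\ \ y_t^2\Psi'(\iprod{u,x_t})\,x_{t+1},\ \ 2y_t\Psi(\iprod{u,x_t})\,x_{t+1}\big)\in\R\times\R^d\times\R^d .
\]
For $t=0$, use the single entry $(y_0^2,0,2y_0x_1)$.
By \eqref{eq:unique}, for each $t$ at most one entry has a nonzero value or derivative.
Hence $\norm{\phi^0}^2=\Oc(\sum_ty_t^2)=\Oc(1)$.
Likewise, the derivative of $\phi^0$ in a direction $\dot w$ has squared norm $\Oc(\sum_t\dot y_t^2+\sum_t\norm{\dot x_t}^2)$.

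The operator $W_\xi^0$ reads only the entry for $t=0$ and the entries indexed by $(t,u_t)$.
It maps the three components $(\alpha,\beta,\beta')$ of such an entry as follows:
\begin{itemize}
\item $\alpha$ goes to $-\alpha z_{t+1}$ in the block $x_{t+1}$;
\item $\beta$ goes to $-\iprod{z_{t+1},\beta}u_t$ in the block $x_t$, for $t\ge1$;
\item $\beta'$ goes to $-\iprod{z_{t+1},\beta'}$ in the coordinate $y_t$.
\end{itemize}
Differentiating $U_\xi-U$ confirms the factorization.
Each of the three parts is a direct sum over $t$ of rank-one maps of norm $\norm{z_{t+1}}$, so $\norm{W^0_\xi}_r\le3m^{1/r}\max_t\norm{z_t}$.
Finally, $\norm{z_t}^2$ has mean $\nu^2$ and variance $2\nu^4/d$. Thus $\E\max_t\norm{z_t}^2\le\nu^2(1+\sqrt{2m/d})\le2\nu^2$.
\end{proof}

Next, we show that an approximate stationary point identifies the last hidden vector. Let $\mathcal N_Z$ denote the normal cone of $Z$.

\begin{lemma}\label{lm:landscape}
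Let $c_0:=\kappa^2/500$. If $w\in Z$ and $\dist(0,\nabla U(w)+\mathcal N_Z(w))\le c_0$, then $s_m\ge0.9$.
\end{lemma}

\begin{proof}
The hypothesis implies
\begin{equation}\label{eq:vi}
\iprod{-\nabla U(w),w'-w}\le2c_0\qquad\text{for all $w'\in Z$ with $\norm{w'-w}\le2$.}
\end{equation}
Every term of $U$ is nonincreasing in each $s_t$ on $[-1,1]^m$.
Hence $-\nabla_{x_t}U=A_tu_t$, where
\[
A_t\ge\Psi_t+\Psi_{t+1}+\kappa^2y_{t-1}^2\Psi_{t-1}.
\]
Replacing $x_t$ by $u_t$ in \eqref{eq:vi} gives $A_t(1-s_t)\le2c_0$. Consequently,
\begin{equation}\label{eq:push}
A_t\ge\kappa^2/25\quad\Longrightarrow\quad s_t\ge0.9\quad\Longrightarrow\quad\Psi_t=1 .
\end{equation}
Let $k\in\{0,\dots,m\}$ be the largest index with $\Psi_k\ge1/4$.
By \eqref{eq:push} and downward induction, $s_t\ge0.9$ for $1\le t\le k$.
It suffices to rule out $k<m$.

Suppose that $k<m$. We have
\[
\partial_\tau U=1-2\sum_tH'(\tau-t)\Psi_t-\kappa\sum_t\omega'(\tau-t)y_t,
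\]
and the last term is at most $1/4$ in absolute value.
If $\tau\le k$, only indices $t\le k$ contribute to the first sum. Then $\partial_\tau U\le-3/4$, and moving to $\tau+1$ violates \eqref{eq:vi}.
If $\tau\ge k+1$, only indices $t>k$ contribute. Then $\partial_\tau U\ge1/4$, and moving to $\tau-1$ violates \eqref{eq:vi}.
Hence $k<\tau<k+1$, and $\omega(\tau-k)=1$.

Write $-\nabla_yU=\kappa a$.
The vector $a$ is within $4\kappa$ of $(\omega(\tau-t))_t$, which has norm at most $2$.
So $a_k\ge0.96$ and $\norm{a}\le2.04$, and $\hat a:=a/\norm{a}$ has $\hat a_k\ge0.47$.
Replacing $y$ by $\hat a$ in \eqref{eq:vi} gives
\[
\norm{y-\hat a}^2\le2(1-\iprod{\hat a,y})\le\frac{4c_0}{0.96\,\kappa}\le10^{-4}.
\]
Thus $y_k\ge1/5$ and $A_{k+1}\ge\kappa^2/25$.
By \eqref{eq:push}, $\Psi_{k+1}=1$, which contradicts the choice of $k$.
\end{proof}

The third lemma shows that the hidden vectors must be found one after another, even when samples are reused.

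\begin{lemma}\label{lm:info}
Let $u_1,\dots,u_m$ be independent and uniform on $\Cc$, and let $d$ be large enough in terms of $m$ and $\nu$.
If an algorithm makes at most $m\nu^2/64$ evaluations of $\nabla U_\xi$ on $Z$, then its output in $Z$ has $s_m\le0.8$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $Q:=1+\lfloor\nu^2/64\rfloor$.
Count the output as one more request, and pad the run to exactly $mQ$ requests.
Divide them into $m$ consecutive phases of length $Q$.
Consider a simulated run in which phase $k$ is answered using the function obtained from $U_\xi$ by replacing $\Psi_t$ with $0$ for all $t\ge k$.
This function does not involve $(u_t,z_t)$ for $t>k$.
It involves $(u_k,z_k)$ only through $Y_k:=\kappa^2u_k+z_k$.

Fix $t$. Let $\mathcal E_t$ be the event that some request in phases $1,\dots,t$ of the simulated run has $s_t>0.8$.
These requests depend on $u_t$ only through the vectors $Y_t$ of the samples named in the first $Q-1$ requests of phase $t$.
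No earlier answer involves any $z_t$.
We may therefore generate these vectors on first use from a list of $Q-1$ vectors that, given $u_t$, are independent $\mathcal N(\kappa^2u_t,\nu^2I_d/d)$.

Compare this with a reference experiment in which the list has mean zero.
There the requests are independent of $u_t$, so \eqref{eq:unique} shows that $\mathcal E_t$ has probability at most $mQe^{-d/32}$.
The likelihood ratio has second moment $\exp((Q-1)d\kappa^4/\nu^2)\le e^{d/64}$ under the reference law.
By the Cauchy--Schwarz inequality, $\mathbb P(\mathcal E_t)\le\sqrt{mQ}\,e^{-d/128}$.
For large $d$, the union of $\mathcal E_1,\dots,\mathcal E_m$ has probability at most $1/2$.

Outside this union, each request in phase $k$ has $\Psi(s_t)=\Psi'(s_t)=0$ for all $t\ge k$.
Every simulated answer is then the true answer.
By induction, the two runs coincide, and the output has $s_m\le0.8$.
\end{proof}

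\begin{proof}[\textbf{The proof of Theorem~\ref{thm:lower}}]
Set
\[
\lambda:=\frac\sigma L,\qquad\mu:=\frac{4\eps}{c_0},\qquad m:=\Big\lfloor\frac{L\Delta}{9\mu\sigma}\Big\rfloor,\qquad\nu^2:=\frac{\sigma^2}{18C_0^2\mu^2m^{2/r}} .
\]
If $c$ is small enough, then $m\ge1$, $C_0\mu\le\sigma$, and $2\eps/\sigma<0.1$.
Let $\psi$ be the indicator of $\lambda Z$, start at the origin, and define
\[
f_\xi(x):=\mu\lambda U_\xi(x/\lambda),\qquad\phi(x):=\frac{\sigma}{C_0}\phi^0(x/\lambda),\qquad W_\xi:=\frac{C_0\mu}{\sigma}W_\xi^0 .
\]
By Lemma~\ref{lm:regular}, Assumption~\ref{as:A1} holds for every choice of $u_1,\dots,u_m$.

Suppose $\norm{G_{1/L}(\overline{x})}\le2\eps$.
Then $x^+:=\overline{x}-G_{1/L}(\overline{x})/L$ satisfies $\dist(0,\partial F(x^+))\le4\eps=c_0\mu$.
Lemma~\ref{lm:landscape} gives $s_m\ge0.9$ at $x^+/\lambda$.
Since $\norm{x^+-\overline{x}}/\lambda\le2\eps/\sigma<0.1$, we have $s_m>0.8$ at $\overline{x}/\lambda$.

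By Lemma~\ref{lm:info}, this has probability at most $1/2$ if the algorithm makes at most $m\nu^2/64$ evaluations.
By averaging, the same holds for some fixed $u_1,\dots,u_m$.
Finally, $m\ge L\Delta/(18\mu\sigma)$, so for small enough $c$,
\[
\frac{m\nu^2}{64}=\frac{\sigma^2m^{1-2/r}}{1152\,C_0^2\mu^2}\ge c\,\frac{\sigma^2}{\eps^2}\Big(\frac{L\Delta}{\sigma\eps}\Big)^{1-2/r}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{The proof of Proposition~\ref{prop:converse}}]
Use the prior $\mu_i=\iprod{c_i,\vartheta}$ with $\vartheta\sim\mathcal N(0,\frac mQI_m)$.
The answers obtained from the $k$-th sample are equivalent to $\Pi_k(\vartheta+\xi_k)$, where $\Pi_k$ projects onto the span of those $c_i$ at which that sample was evaluated.
Adaptive choices contribute no factor depending on $\vartheta$ to the likelihood.
The posterior is therefore Gaussian with precision matrix $\frac QmI+\sum_k\Pi_k$.
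This matrix lies in the compact convex set $\mathcal P:=\{P:P\succeq\frac QmI,\ \mathrm{tr}\,P\le2Q\}$.

The Bayes risk is at least the expected posterior variance.
Hence $\min_{P\in\mathcal P}\sum_i\pi_ic_i^\top P^{-1}c_i\le\delta^2$ for every $\pi$.
The sum is convex in $P$ and linear in $\pi$, so the minimax theorem gives a single $P\in\mathcal P$ with $c_i^\top P^{-1}c_i\le\delta^2$ for all $i$.
Now $W_\xi:=(P^{1/2}\xi)^\top/\sqrt{2Q}$ and $\phi(x_i):=\sqrt{2Q}\,P^{-1/2}c_i$ satisfy \eqref{eq:factor} with $r=2$.
It follows that $\sigma_*^2\le2Q\delta^2$.
\end{proof}

\section{Concluding Remarks and Outlook}
Theorems~\ref{thm:main} and~\ref{thm:lower} identify $3-2/r$ as the optimal exponent under Assumption~\ref{as:A1}.
It equals the deterministic exponent at $r=2$, and tends to the exponent of \cite{Liu2020} as $r\to\infty$.
Proposition~\ref{prop:converse} suggests that factorization norms are a natural measure for variance reduction, as they are for answering linear queries under local privacy \cite{Edmonds2020}.

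Some directions remain open.
\begin{itemize}
\item Algorithm~\ref{alg:main} stores samples and kernel expansions, whereas the method of \cite{Liu2020} keeps only a few vectors. We do not know how much memory the faster rate requires.
\item The algorithm needs a kernel for which \eqref{eq:factor} holds. We have not determined the optimal exponent when the kernel is unknown, nor the sharp logarithmic factor at $r=2$.
\item Lemma~\ref{lm:est} does not use the fact that $g_\xi$ is a gradient, and it places no restriction on how queries of bounded feature norm are chosen. It can therefore supply estimates to methods for minimax problems, compositional problems, and variational inequalities.
\end{itemize}

\end{document}
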